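\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\arena}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\cost}{\mathrm{Cst}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\parity}{\mathrm{Parity}}
\newcommand{\cp}{\mathrm{CostParity}}
\newcommand{\bcp}{\mathrm{BndCostParity}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\rst}{\mathrm{rst}}
\newcommand{\npconp}{\mathbf{NP}\cap\mathbf{coNP}}
\newcommand{\upcoup}{\mathbf{UP}\cap\mathbf{coUP}}
\newcommand{\exptime}{\mathbf{EXPTIME}}

\title{Parity and Streett Games with Costs via Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

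\begin{document}
\maketitle

\begin{abstract}
In parity and Streett games with costs, played on finite graphs, the first player has to answer almost all requests at bounded cost. Fijalkow and Zimmermann proved that she has positional winning strategies in the parity case and finite-state ones in the Streett case, and that deciding the winner is in NP $\cap$ coNP and EXPTIME-complete, respectively.

We give a short proof of this theorem. All upper bounds are read off one classical game, in which the first player may finitely often discard the open requests. The proof needs no attractor decomposition, no counter for the discarded requests, and no appeal to Borel determinacy. It treats the bounded variants of both games at the same time.
\end{abstract}

\section{Introduction}

A liveness requirement says that requests are eventually served, but not how long this may take. Asking for some bound on the delay, without fixing the bound in advance, leads outside the $\omega$-regular languages. Such requirements have been studied as finitary fairness~\cite{AH98} and in logics and automata with bounds~\cite{BC06}. In two-player games they appear as the finitary parity and Streett conditions of Chatterjee, Henzinger, and Horn~\cite{CHH09}.

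Fijalkow and Zimmermann~\cite{FZ14} unified the classical and the finitary conditions by measuring delay with costs on the edges of a finite arena. In a parity game with costs, odd colors are requests and larger even colors answer them. Player~$0$ wins a play if, for some~$b$, almost all requests are answered at cost at most~$b$. In a Streett game with costs there are several unrelated kinds of requests, each with its own cost function. The main theorem of~\cite{FZ14} has two parts. In parity games with costs, Player~$0$ has positional winning strategies and deciding the winner is in $\npconp$. In Streett games with costs, she has finite-state winning strategies and deciding the winner is $\exptime$-complete. In both cases it suffices to solve linearly many classical games, although Player~$1$ may need infinite memory.

The original proof has two layers. First, a stricter \emph{bounded} condition is relaxed to an $\omega$-regular one, which is in turn reduced to a classical condition. Second, the actual game is solved by repeatedly removing the attractor of a winning region of the bounded game, and the strategies for the pieces are glued together.

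We use a single classical game instead. It records the largest open request, and after every move Player~$0$ may \emph{restart}, that is, erase the record. A restart carries the largest color, which is odd, so she can afford only finitely many. Three short arguments then give the upper bounds. If Player~$1$ wins this game, he wins the game with costs by imagining the $t$-th restart when a request has waited for cost~$t$. If Player~$0$ wins it, pumping bounds the costs after her last restart. Finally, in the parity case she needs only one record per vertex: among those from which the fewest restart vertices are reachable, she takes the largest. Forbidding restarts gives the results on bounded games. All we assume for these arguments are the standard facts on classical games listed in Proposition~\ref{prop_classical}.

We recover the running times of~\cite{FZ14}. Also, the bound on Player~$0$'s memory for $d$ Streett pairs drops from $2^d(2d)!$ to $2^d(d+1)!$. As in the constructions of~\cite{FZ14}, such size bounds refer to arenas normalized so that the cost of an edge depends only on its target. We include a proof of $\exptime$-hardness, for which~\cite{FZ14} refers to unpublished work of Chatterjee, Henzinger, and Horn. We do not revisit the lower bounds on Player~$1$'s memory in bounded games or the scoring functions of~\cite{FZ14}.

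Most of the ingredients have appeared before. The record of the largest open request and its coloring, the pumping argument, the growing threshold for Player~$1$, and the idea of playing as if the record were as bad as possible are all taken from~\cite{FZ14}, which builds on~\cite{CHH09}. Chatterjee and Fijalkow~\cite[Section~5.1 of the arXiv version]{CF13} used a restart gadget to reduce finitary parity games to bounded parity games on pushdown graphs. What we add is that restarts, placed in the game with the record, lead straight to a classical game for both kinds of cost conditions, and that a positional strategy can be selected from a winning strategy of this game in one step.

That one parity game of polynomial size suffices to decide a parity game with costs is due to Mogavero, Murano, and Sorrentino~\cite{MMS15}, as is the resulting $\upcoup$ bound. To our knowledge, their reduction already lets Player~$0$ discard requests, with a counter limiting how often. Weinert and Zimmermann~\cite{WZ17} use an overflow counter of this kind to compute optimal bounds. With a counter, one has to show that sufficiently many failures can be turned into infinitely many, a step that does not arise here. Finally, Ohlmann~\cite{Ohl23} used universal graphs to obtain positional strategies for finitary parity games, the case without free edges, even on infinite arenas.

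Section~\ref{sec_defs} fixes the terminology. Section~\ref{sec_restart} introduces the restart game and proves it correct. Sections~\ref{sec_parity} and~\ref{sec_streett} derive the parity and the Streett part of the theorem.

\section{Definitions}
\label{sec_defs}

An \emph{arena} $\arena=(V,V_0,V_1,E)$ is a finite directed graph without dead ends whose vertices are divided between Player~$0$ (she) and Player~$1$ (he). We write $n=|V|$ and $m=|E|$, so $n\le m$. A \emph{play} is an infinite path $\rho=\rho_0\rho_1\cdots$. A \emph{game} is an arena together with the set of plays won by Player~$0$. All other plays are won by Player~$1$.

A \emph{strategy} for Player~$p$ picks a successor for every finite path ending in $V_p$. It is \emph{winning from} $v$ if Player~$p$ wins all plays from $v$ consistent with it. The vertices from which such a strategy exists form the \emph{winning region} $W_p(\game)$, and a strategy winning from all of them is \emph{uniform}. A game is \emph{determined} if the two regions cover $V$, and to \emph{solve} it is to compute them.

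A strategy is \emph{finite-state of size} $s$ if its choices depend only on the current vertex and on the state of a deterministic automaton with at most $s$ states that reads the vertices of the play, its initial state being a function of the first vertex. Strategies of size one are \emph{positional}.

\subsection{Classical Conditions}

For a coloring $\Omega\colon V\to\mathbb N$, the condition $\parity(\Omega)$ holds if the largest color occurring infinitely often is even. A \emph{Streett condition} is given by $d\ge1$ pairs $(Q_i,P_i)$ of vertex sets. It holds if, for each $i$, the play visits $Q_i$ finitely often or $P_i$ infinitely often. Every conjunction of parity conditions is a Streett condition.

\begin{prop}
\label{prop_classical}
Parity and Streett games are determined.
\begin{enumerate}
\item In parity games, uniform positional winning strategies exist for both players~\cite{EJ91,Mos91}, and deciding the winner is in $\upcoup$~\cite{Jur98}.
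\item In Streett games with $d$ pairs, Player~$0$ has a uniform winning strategy of size $d!$ and Player~$1$ has a uniform positional one~\cite{DJW97}. These games can be solved in time $O(mn^{d+1}d\cdot d!)$~\cite{PP06}.
\end{enumerate}
\end{prop}

\subsection{Conditions with Costs}

A \emph{cost function} is a map $\cost\colon E\to\{0,1\}$, extended to paths by summation. Fix also a coloring $\Omega$ and a play $\rho$. A position $j$ of odd color is a \emph{request}. It is \emph{answered} at the first later position with a larger even color. It is \emph{open} at $b\ge j$ if it is not answered at or before $b$. The \emph{cost-of-response} $\Cor(\rho,j)$ is the cost of the path from $j$ to the answer. It is $\infty$ if there is no answer, and $0$ if $j$ is not a request. Following~\cite{FZ14}, let
\[
\cp(\Omega,\cost)=\{\rho\mid \limsup\nolimits_{j\to\infty}\Cor(\rho,j)<\infty\}.
\]
This condition is unaffected by adding or removing a finite prefix. The \emph{bounded} condition $\bcp(\Omega,\cost)$ additionally excludes the plays of infinite cost in which some request is never answered. These two conditions define \emph{parity games with costs} and \emph{bounded parity games with costs}.

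In a \emph{Streett game with costs}, each pair $(Q_i,P_i)$ has its own cost function $\cost_i$, and a visit to $Q_i$ is answered by a simultaneous or later visit to $P_i$. Formally, let $\Omega_i$ be $2$ on $P_i$, $1$ on $Q_i\setminus P_i$, and $0$ elsewhere. The winning condition is $\bigcap_i\cp(\Omega_i,\cost_i)$. In a \emph{bounded} Streett game with costs it is $\bigcap_i\bcp(\Omega_i,\cost_i)$. Thus, as in the proofs of~\cite{FZ14}, an unanswered request is measured by the cost function of its own pair.

\begin{exa}[cf.~\cite{CHH09,FZ14}]
\label{exa_infinite}
Let Player~$1$ own three vertices $a,b,c$ of colors $1,0,2$, with edges $a\to b$, $b\to b$, $b\to c$, and $c\to a$, all of cost one. He wins by taking the self-loop $t$ times after the $t$-th visit to $a$. A finite-state strategy produces an ultimately periodic play. Such a play either stays at $b$ eventually or visits $c$ at bounded intervals, so it satisfies the cost-parity condition. Hence Player~$1$ may need infinite memory in parity games with costs. The pair $(\{a\},\{c\})$ shows the same for Streett games with costs.
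\end{exa}

As in~\cite{FZ14}, we normalize arenas so that, for each cost function, all edges entering a vertex $v$ have the same cost. We denote it by $\cost(v)$, taking $0$ if there are no such edges. To achieve this, subdivide each edge $(v,v')$ by a vertex colored like $v'$ and put the costs on the first half. This preserves the winner of every play. Positional and finite-state strategies carry over to the original arena, the latter with the same size if the automaton may read edges. From now on arenas are normalized, and all sizes refer to the normalized arena.

\section{Solving Games with Costs via Restarts}
\label{sec_restart}

We treat all four kinds of games together. Fix an arena $\arena$ with colorings $\Omega_1,\dots,\Omega_k$ and cost functions $\cost_1,\dots,\cost_k$. Let $\game$ be the game with condition $\bigcap_i\cp(\Omega_i,\cost_i)$ (the \emph{unbounded case}) or $\bigcap_i\bcp(\Omega_i,\cost_i)$ (the \emph{bounded case}). An \emph{$i$-request} is a request with respect to $\Omega_i$, and its cost is measured by $\cost_i$. We first construct a classical game $\game'$ and then transfer the strategies of both players from $\game'$ to~$\game$.

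\subsection{The Restart Game}

Let $\ell$ be the largest odd color in use, or $1$ if there is none. A \emph{record} is a vector $r=(r_1,\dots,r_k)$ in which $r_i$ is $0$ or an odd color in $\Omega_i(V)$. Let $M$ be the set of records. A visit to $v$ updates $r$ to the record $r\cdot v$ given by
\[
(r\cdot v)_i=\begin{cases}\max\{r_i,\Omega_i(v)\}&\text{if this number is odd,}\\ 0&\text{otherwise.}\end{cases}
\]

The \emph{product arena} has the vertex set $S=\{(v,r\cdot v)\mid v\in V,\ r\in M\}$. The vertex $(v,r)$ belongs to the owner of $v$ and has an edge to $(v',r\cdot v')$ for each $(v,v')\in E$. We write $\hat v=(v,\mathbf 0\cdot v)$ and define colorings
\[
\Omega_i'(v,r)=\begin{cases}
\ell+1&\text{if } r_i=0,\\
\ell&\text{if } r_i\ne0\text{ and }\cost_i(v)=1,\\
\Omega_i(v)&\text{otherwise.}
\end{cases}
\]
In the last case $\Omega_i(v)\le r_i\le\ell$, by the definition of $S$.

The \emph{restart arena} has additional vertices, all owned by Player~$0$: a \emph{choice vertex} $[x]$ for each $x\in S$, colored like $x$, and a \emph{restart vertex} $\rst_v$ for each $v\in V$, with color $\ell+2$ in every coloring. All edges into $x=(v,r)$ are redirected to $[x]$. From there, Player~$0$ either continues or restarts:
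\[
[x]\longrightarrow x\qquad\text{or}\qquad [x]\longrightarrow\rst_v\longrightarrow\hat v.
\]

The game $\game'$ has the winning condition $\bigcap_i\parity(\Omega_i')$. It is played in the restart arena in the unbounded case and in the product arena in the bounded case. As $\ell+2$ is odd and maximal, Player~$0$ loses every play with infinitely many restarts.

A \emph{step} is a path in $\game'$ from one visit of $S$ to the next. Steps project to edges of $\arena$. Conversely, a play of $\game$ from $v$ determines a play of $\game'$ from $\hat v$ once it is specified at which positions restarts occur. So a strategy for $\game'$ can be followed in $\game$ by simulation, provided that someone decides on the restarts. Call an open request \emph{recorded} if no restart has occurred at a later position. By induction on the simulated play, $r_i$ is always the largest color of a recorded $i$-request, and $0$ if there is none.

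\subsection{Transferring Winning Strategies}

We begin with Player~$1$, who makes the restart decisions on behalf of his opponent.

\begin{lem}
\label{lem_one}
If Player~$1$ wins $\game'$ from $\hat v$, then he wins $\game$ from $v$.
\end{lem}

\begin{proof}
He follows a winning strategy for $\game'$. In the unbounded case, he performs the $t$-th restart as soon as some recorded request has accumulated cost at least $t$. Let $\rho$ be a resulting play and $\rho'$ the simulated play, which he wins.

Suppose there are infinitely many restarts. The request triggering the $t$-th one has cost-of-response at least $t$ and is raised no earlier than the previous restart. Infinitely many of these requests belong to the same $i$, so $\rho\notin\cp(\Omega_i,\cost_i)$.

Suppose there are finitely many restarts, and pick $i$ with $\rho'\notin\parity(\Omega_i')$. Then the color $\ell+1$ occurs only finitely often. So $r_i$ is eventually nonzero, hence nondecreasing, hence constant. A request of this color then stays recorded forever and is never answered. If $\cost_i(\rho)=\infty$, then we are in the bounded case, as this request would otherwise trigger another restart, and Player~$1$ wins $\rho$. If $\cost_i(\rho)<\infty$, then $\Omega_i'$ and $\Omega_i$ eventually agree along the two plays, so $\rho\notin\parity(\Omega_i)$. Then infinitely many requests are never answered, and he wins again.
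\end{proof}

For Player~$0$ we use pumping. Call a finite path in $\arena$ \emph{harmless} for $i$ if its $\cost_i$-cost is zero and its largest $\Omega_i$-color is even.

\begin{rem}
\label{rem_cycle}
Consider a closed path in $\game'$ made of steps without restart, along which $r_i\neq0$. If its largest $\Omega_i'$-color is even, then its projection is harmless for $i$. Indeed, its colors are at most $\ell$, so the odd color $\ell$ does not occur. Hence all its vertices have cost zero and keep their original colors.
\end{rem}

\begin{lem}
\label{lem_pump}
Let the positions of a play $\rho$ be labeled by elements of a finite set $X$. Assume that $\rho_a\cdots\rho_b$ is harmless for $i$ whenever $a<b$ have the same label and some $i$-request is open at both $a$ and $b$. Then $\rho\in\bcp(\Omega_i,\cost_i)$.
\end{lem}

\begin{proof}
While a request is open, the positions of cost one have distinct labels. So every request is answered with cost at most $|X|+1$ or is followed by finite cost only. If the largest color occurring infinitely often were odd, then two sufficiently late positions with this color and equal labels would contradict the assumption. So it is even, and almost all requests are answered.
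\end{proof}

\begin{lem}
\label{lem_zero}
A strategy $\sigma$ of size $s$ for Player~$0$ in $\game'$ yields a strategy of size $|M|\cdot s$ in $\game$ that is winning from $v$ whenever $\sigma$ is winning from $\hat v$.
\end{lem}

\begin{proof}
She follows $\sigma$, including its restart decisions, by storing the record and the state of $\sigma$. If $\sigma$ is winning, then the simulated play has finitely many restarts. Let $\rho$ be the actual play from the last restart on, or the whole play if there is none. All open requests of $\rho$ are recorded.

Label each position of $\rho$ by the current vertex in $S$ and the state of $\sigma$. Let $a<b$ have the same label, and let an $i$-request be open at both. The closed path of $\game'$ between these positions can be repeated forever consistently with $\sigma$, so its largest $\Omega_i'$-color is even. By Remark~\ref{rem_cycle}, $\rho_a\cdots\rho_b$ is harmless for $i$. Thus Lemma~\ref{lem_pump} gives $\rho\in\bcp(\Omega_i,\cost_i)$ for every~$i$. This suffices, since a prefix is removed only in the unbounded case, where prefixes are irrelevant.
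\end{proof}

Applying Proposition~\ref{prop_classical} to $\game'$ and combining Lemmas~\ref{lem_one} and~\ref{lem_zero}, we obtain the reduction.

\begin{cor}
\label{cor_reduction}
$\game$ is determined, and for both players $p$ we have $v\in W_p(\game)$ if and only if $\hat v\in W_p(\game')$.
\end{cor}

The product arena has at most $|M|n$ vertices and $|M|m$ edges. The restart arena has at most $3|M|n$ vertices and $4|M|m$ edges. The next remark trades these constant factors for $n$ calls to a solver. Its only purpose is to recover the running times of~\cite{FZ14} in their literal form.

\begin{rem}
\label{rem_calls}
In the unbounded case, let $X_j$ be the set of $v$ such that Player~$0$ can win $\game'$ from $\hat v$ with fewer than $j$ restarts, so $X_0=\emptyset$. Then $v\in X_{j+1}$ if and only if she wins from $\hat v$ in the product arena with all vertices over $X_j$ turned into sinks of color $\ell+1$. Indeed, she can restart upon reaching $X_j$, and a winning strategy with at most $j$ restarts makes its first one, if any, in $X_j$. Hence the increasing chain $(X_j)$ is stationary from $X_n$ on. A finite-state winning strategy restarts a bounded number of times, as it never visits a restart vertex twice in the same state. Thus $W_0(\game)=X_n$, which is computed by solving $n$ games no larger than the product arena.
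\end{rem}

\section{Positional Strategies for Parity Games with Costs}
\label{sec_parity}

In this section $k=1$, so $\game'$ is a parity game and records are numbers. We drop the index $i$ and use subscripts for positions. To remove Player~$0$'s memory, we select one record for each vertex.

\begin{lem}
\label{lem_positional}
If $k=1$, then Player~$0$ has a uniform positional winning strategy in $\game$.
\end{lem}

\begin{proof}
Let $\sigma$ be a uniform positional winning strategy for her in $\game'$. Let $H$ be the graph on $W_0(\game')$ formed by the edges consistent with $\sigma$; no such edge leaves $W_0(\game')$. Every closed path in $H$ has an even largest color, and so contains no restart vertex. Let the \emph{rank} $\rk(x)$ be the number of restart vertices reachable from $x$ in $H$. The rank never increases along a step in $H$, and it decreases if the step contains a restart.

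Let $U$ be the set of those $v$ for which some $(v,r)\in S$ lies in $H$. By Corollary~\ref{cor_reduction}, $U$ contains $W_0(\game)$. For $v\in U$, let $\rep(v)$ be such a vertex $(v,r)$ with \emph{least rank} and, subject to this, with \emph{largest record}. At $v\in U\cap V_0$, Player~$0$ makes the move that $\sigma$ makes at $\rep(v)$.

Let $\rho$ start in $U$ and be consistent with this strategy. By induction $\rho$ stays in $U$, because $H$ contains a step from $x_j=\rep(\rho_j)=(\rho_j,r_j)$ to some $y_{j+1}=(\rho_{j+1},s_{j+1})$. We have
\[
\rk(x_j)\ \ge\ \rk(y_{j+1})\ \ge\ \rk(x_{j+1}).
\]
After removing a prefix of $\rho$, all these ranks are equal. In the bounded case they are all zero, and nothing is removed. Now none of the steps contains a restart, and the choice of $\rep$ gives
\[
r_j\cdot\rho_{j+1}=s_{j+1}\le r_{j+1}\qquad\text{for all } j.
\]

We apply Lemma~\ref{lem_pump}, labeling each position by its vertex. Let a request of color $c$ at position $j$ be open at $b$. Then $r_j\ge c$, since $x_j\in S$. No even color above $c$ occurs from $j$ to $b$, so no update in this interval lowers a record that is at least $c$. Hence
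\[
c\le r_j\le s_{j+1}\le r_{j+1}\le\dots\le s_b\le r_b.
\]
If $j\le a<b$ and $\rho_a=\rho_b$, then $r_a=r_b$, so all inequalities between these two terms are equalities. This means that $y_t=x_t$ for $a<t\le b$. Thus the steps join up to a closed path in $H$ through $x_a,\dots,x_b$, with nonzero records. By Remark~\ref{rem_cycle}, $\rho_a\cdots\rho_b$ is harmless. Therefore $\rho\in\bcp(\Omega,\cost)$, and Player~$0$ wins the original play.
\end{proof}

This completes the parity part of the theorem, up to counting.

\begin{thm}[\cite{FZ14}; $\upcoup$ by~\cite{MMS15}]
\label{thm_parity}
Consider parity games with costs and their bounded variant, on finite normalized arenas with $n$ vertices, $m$ edges, and $d$ colors, of which $o$ are odd.
\begin{enumerate}
\item These games are determined, and Player~$0$ has uniform positional winning strategies. Player~$1$ has uniform winning strategies of size $o+1$ in the bounded case, and may need infinite memory in the unbounded case.
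\item Given a solver for parity games with monotone running time $T(n,m,d)$, the bounded case is solved in time $O(T(dn,dm,d+1))$. The unbounded case is solved in time $O(T(3dn,4dm,d+2))$, and also in time $O(n\cdot T(dn,dm,d+1))$.
\item Deciding whether a given player wins from a given vertex is in $\upcoup$, and so in $\npconp$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $|M|=o+1$. In the bounded case, following a positional strategy of $\game'$ as in Lemma~\ref{lem_one} requires only the record. Together with Corollary~\ref{cor_reduction}, Lemma~\ref{lem_positional}, and Example~\ref{exa_infinite}, this proves the first item.

If all colors are odd, then Player~$1$ wins every play. Otherwise $|M|\le d$. The only new colors in $\game'$ are $\ell+1$ and, at restart vertices, $\ell+2$. So the other two items follow from Corollary~\ref{cor_reduction}, Remark~\ref{rem_calls}, and Proposition~\ref{prop_classical}.
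\end{proof}

\section{Streett Games with Costs}
\label{sec_streett}

We turn to the Streett part. Its upper bounds are already contained in Section~\ref{sec_restart}.

\begin{thm}[\cite{FZ14}, with sharper bounds]
\label{thm_streett}
Consider Streett games with costs and their bounded variant, on finite normalized arenas with $n$ vertices, $m$ edges, and $d$ pairs.
\begin{enumerate}
\item These games are determined, and Player~$0$ has uniform winning strategies of size $2^d(d+1)!$. In the bounded case, size $2^dd!$ suffices for her and size $2^d$ for Player~$1$. In the unbounded case, he may need infinite memory.
\item Given a solver for Streett games with monotone running time $T(n,m,d)$, the bounded case is solved in time $O(T(2^dn,2^dm,d))$. The unbounded case is solved in time $O(T(3\cdot2^dn,4\cdot2^dm,d+1))$, and also in time $O(n\cdot T(2^dn,2^dm,d))$.
\item In both cases, deciding whether a given player wins from a given vertex is $\exptime$-complete.
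\end{enumerate}
\end{thm}

\begin{proof}
Here $k=d$, $\ell=1$, and $|M|\le2^d$. Outside the restart vertices, each $\Omega_i'$ takes values in $\{0,1,2\}$. So $\game'$ is a Streett game whose $i$-th pair consists of the vertices of $\Omega_i'$-color $1$ and those of $\Omega_i'$-color $2$. In the unbounded case there is one more pair, $(\{\rst_v\mid v\in V\},\emptyset)$.

The first two items now follow from Proposition~\ref{prop_classical}, Lemmas~\ref{lem_one} and~\ref{lem_zero}, Remark~\ref{rem_calls}, and Example~\ref{exa_infinite}. By Proposition~\ref{prop_classical}, $\game'$ can be solved in time $(2^dn)^{O(d)}$, which gives membership in $\exptime$. Hardness for Player~$0$ is the next lemma, and hardness for Player~$1$ follows by complementation.
\end{proof}

The following lemma is attributed in~\cite{FZ14} to Chatterjee, Henzinger, and Horn, who obtained it by adapting their lower bound for request-response games~\cite{CHH11}. We give a proof for completeness and claim no novelty for it. The idea is to store the tape of a Turing machine in the open requests.

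\begin{lem}
Deciding whether Player~$0$ wins a (bounded) Streett game with costs from a given vertex is $\exptime$-hard, even if all edges have cost one.
\end{lem}

\begin{proof}
Every language in $\exptime$ is decided by an alternating one-tape Turing machine in polynomial space~\cite{CKS81}. We may assume that all computations on an input halt and that every nonhalting state has a transition for every letter. Fix an input and the polynomially many tape cells it needs. By convention, a move off these cells leaves the head in place. There is one Streett pair $(h,a)$ for each cell $h$ and letter $a$. The arena, which has polynomial size, is as follows.
\begin{itemize}
\item A \emph{round} begins at a vertex $v_0$ that answers all pairs. It continues along a path that requests $(h,a)$ for each cell $h$ and its initial letter $a$. This path leads to the vertex $(q,h)$ for the initial state $q$ and head position $h$.
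\item At $(q,h)$ with $q$ nonhalting, Player~$0$ names a letter $a$ by moving to a vertex $(q,h,a)$, which answers $(h,a)$. There Player~$1$ may \emph{challenge} by moving to a vertex $z_h$. Otherwise, a transition for $q$ and $a$ is chosen, by Player~$0$ if $q$ is existential and by Player~$1$ if it is universal. A transition writing $b$ leads through a vertex requesting $(h,b)$ to the new state and head position.
\item From $(q,h)$ with $q$ accepting the play moves to $v_0$, and with $q$ rejecting it moves to a vertex~$z$.
\item The vertex $z_h$ answers all pairs $(h',a)$ with $h'\ne h$, and $z$ answers nothing. These vertices belong to Player~$1$, and each has a self-loop and an edge to $v_0$.
\end{itemize}
As long as Player~$0$ names the true letters in a round, the open requests at each vertex $(q,h)$ describe exactly the current tape.

If the machine accepts, she names the true letters and keeps the configuration accepting. Within a bounded number of moves, each round returns to $v_0$ or reaches some $z_h$, and then no request is open. So all requests are answered with bounded cost, and she wins both variants from $v_0$.

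If the machine rejects, Player~$1$ keeps the configuration rejecting and challenges the first false letter. Each round then reaches $z$ or some $z_h$ with a request that remains open there. He takes the self-loop $t$ times in round $t$, and so wins both variants from $v_0$.
\end{proof}

\section{Conclusion}

We have reproved the theorem of Fijalkow and Zimmermann using one classical game, whose largest color expresses that finitely many requests may be ignored. Table~\ref{table_results} lists the bounds obtained.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
condition & the game $\game'$ & memory of Player~$0$ & memory of Player~$1$\\
\midrule
bounded cost-parity & parity, $d+1$ colors & positional & $o+1$\\
cost-parity & parity, $d+2$ colors & positional & infinite\\
bounded cost-Streett & Streett, $d$ pairs & $2^d\,d!$ & $2^d$\\
cost-Streett & Streett, $d+1$ pairs & $2^d\,(d+1)!$ & infinite\\
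\bottomrule
\end{tabular}
\caption{Upper bounds on finite normalized arenas with $d$ colors ($o$ of them odd) or $d$ pairs.}
\label{table_results}
\end{table}

The parity and the Streett case differ only in Lemma~\ref{lem_positional}, which needs the records to be totally ordered. Both the pumping argument and the ranks rely on the arena being finite, so the proof says nothing about infinite arenas. It also leaves a gap between our bound on Player~$0$'s memory in Streett games with costs and the lower bound $d!$ inherited from classical Streett games~\cite{DJW97}.

\end{document}
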